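# Convex Level Sets Integration: Uniqueness Without Recoverability

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the recovery of a pseudoconvex function on a cylinder of $\mathbb R^n$, $n\ge2$, normalised along the axis, from the normals to its level sets. We assume that exactly one continuous solution exists. If the normals have a given concave modulus of continuity satisfying Osgood's condition, the solution depends continuously on them. For every other concave modulus, we show that no Borel function of the normals gives the value of the solution at a certain point, even up to a certain fixed error. For Hölder normals of any exponent below one, we determine exactly what can occur. Within a small fixed interval, this value can be any Borel function of a Cantor space parameter on which the normals depend continuously. It can be any hyperarithmetic number of that interval when the normals are computable. As an application, a demand function may identify a unique continuous preference although no Borel procedure recovers the ranking of two given bundles.

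**Keywords** Pseudoconvexity · Cyclic pseudomonotonicity · Revealed preferences · Borel hierarchy · Computability

**Mathematics Subject Classification** 26B25 · 91B42 · 34A12 · 03E15

## 1 Introduction

A convex function is recovered from its subdifferential by a line integral. Crouzeix, Eberhard and Ralph [1] study the corresponding question for a pseudoconvex function of which only the normals to the level sets are known. They show that existence and uniqueness can both fail, and they give two constructions. The first uses finite chains of half-spaces and yields bounds $f_-\le f_+$. The second solves a differential equation in each plane containing a fixed axis. Each returns the solution under an additional hypothesis, which also ensures uniqueness.

The best possible improvement would be a construction that works whenever the solution is unique. We show that, for uniqueness among continuous solutions, no Borel construction does so. Chains, differential equations and countably iterated limits are all insufficient. This happens as soon as the modulus of continuity of the normals fails Osgood's condition.

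## 2 Statement of the Problem and of the Results

Let $n\ge2$, $Y:=(-1,1)^{n-1}$ and $V:=Y\times\mathbb R$. We write $x=(y,s)$ and $e=(0,1)$. We use a cylinder in place of the double cone of [1], so that all level sets are graphs over the same base. The data are continuous maps
$$\Gamma=(\gamma,1):V\to\mathbb R^{n-1}\times\mathbb R,\qquad \|\gamma\|\le1 .$$

For $f:V\to\mathbb R$, put $S(x):=\{f\le f(x)\}$ and $\tilde S(x):=\{f<f(x)\}$. As in [1], $f$ is *g-pseudoconvex* if it is quasiconvex and these two sets have the same interior and closure whenever $\tilde S(x)$ has interior points. A *solution* for $\Gamma$ is a **continuous** g-pseudoconvex function such that

- (PM1) $f(\lambda e)=\lambda$ for all $\lambda\in\mathbb R$,
- (PM2) $f(x')<f(x)$ implies $\langle\Gamma(x),x'-x\rangle\le0$.

A continuous map that has a solution is maximal cyclically pseudomonotone [1, Section 5].

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. It is *Osgood* if $\int_0^1dr/\omega(r)=\infty$. Let $\mathcal M_\omega$ be the set of data satisfying
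$$\|\Gamma(x)-\Gamma(x')\|\le\omega(\|x-x'\|)\qquad\forall x,x'\in V .$$
It is compact and metrizable for locally uniform convergence. Let $\mathcal U_\omega$ be the set of $\Gamma\in\mathcal M_\omega$ that have exactly one solution, denoted $f_\Gamma$. Finally, $\mathbb N:=\{1,2,\dots\}$ and $\mathbf C:=\{0,1\}^{\mathbb N}$ is the Cantor space.

**Theorem 2.1** *Let $\omega$ be a modulus.*

1. *If $\omega$ is Osgood, each $\Gamma\in\mathcal M_\omega$ has at most one solution, and $\Gamma\mapsto f_\Gamma(x)$ is continuous on $\mathcal U_\omega$ for every $x$.*
2. *If $\omega$ is not Osgood, there exist $\bar x\in V$ and $\delta>0$ with the following property. For every Borel set $B\subset\mathbf C$ there is a continuous map $z\mapsto\Gamma_z$ from $\mathbf C$ to $\mathcal U_\omega$ such that*
$$f_{\Gamma_z}(\bar x)=\delta\,\mathbf 1_B(z)\qquad\forall z\in\mathbf C.$$
*Consequently, for every Borel function $\Phi:\mathcal M_\omega\to\mathbb R$ there is $\Gamma\in\mathcal U_\omega$ with $|\Phi(\Gamma)-f_\Gamma(\bar x)|\ge\delta/2$.*

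Part 1 is the classical argument, included to show that part 2 is sharp.

A map is *computable* if an algorithm turns rational approximations of the argument into rational approximations of the value, to any requested accuracy. A subset of $\mathbb N$ is *hyperarithmetic* if it is both $\Sigma^1_1$ and $\Pi^1_1$ [2]. The halting problem and the set of true sentences of arithmetic are examples. A real number is hyperarithmetic if its rational cut, or equivalently its binary expansion, is so.

**Theorem 2.2** *Let $\omega(r)=r^\alpha$ with $0<\alpha<1$. There exist a rational point $\bar x\in V$ and a rational $\delta>0$ such that:*

1. *A function $\mathbf C\to[0,\delta]$ is of the form $z\mapsto f_{\Gamma_z}(\bar x)$, with $z\mapsto\Gamma_z\in\mathcal U_\omega$ continuous, if and only if it is Borel.*
2. *A number in $[0,\delta]$ equals $f_\Gamma(\bar x)$ for some computable $\Gamma\in\mathcal U_\omega$ if and only if it is hyperarithmetic.*

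The sandwich bounds $f_\pm(x)$ of [1] are Borel functions of $\Gamma$, since chains of bounded length in a compact set give semicontinuous functions. Thus our theorems cannot hold for uniqueness among all quasiconvex functions satisfying (PM1) and (PM2), which forces $f=f_-$.

We do not use [1, Theorem 6.4]. Its Nagumo-type hypothesis, as stated, does not restrict a locally bounded map, because condition $(\tilde N)$ of [1, Proposition 6.2] is then automatic. It holds for our maps and also for the two counterexamples of [1]. Osgood's condition takes its place here.

Earlier negative results on this problem concern nonexistence and nonuniqueness [1,3,4]. De Pascale and Pegon [5] have recently proved that every cyclically quasimonotone map on a separable Banach space has a lower semicontinuous quasiconvex potential, in general not unique. For a single initial value problem, Pour-El and Richards [6] gave a computable equation with no computable solution. Nonuniqueness is essential there: a unique solution of a computable initial value problem is computable [7]. Bournez and Gozzi [8] obtain transfinite behaviour with unique solutions by allowing discontinuous equations. In our examples the equation is continuous, and it is the partition into solutions that is unique.

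Two known ideas enter the construction. Flows that cross lines of zeros of an equation $s'=a(s)$, and the role of countability in their uniqueness, are classical; see Beck [9] and Bonatti–Franks [4]. The use of a commutator as a logical operation is borrowed from Barrington [10].

Section 3 proves the upper bounds. Section 4 recalls how trees encode Borel and hyperarithmetic sets. Section 5 contains the construction in the plane, and Section 6 transfers it to $\mathbb R^n$. Section 7 treats demand functions.

## 3 Solutions and Upper Bounds

**Lemma 3.1** *For a function $f:V\to\mathbb R$ satisfying (PM1), the following are equivalent:*

1. *$f$ is a solution.*
2. *$f$ is continuous, and $\langle\Gamma(x),x'-x\rangle>0$ implies $f(x')>f(x)$.*
3. *Each set $\{f=\lambda\}$ is the graph of a concave $C^1$ function $\theta:Y\to\mathbb R$ such that*
$$\nabla\theta(y)=-\gamma(y,\theta(y)).\tag{1}$$

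*Proof:* 1 ⇒ 2. The set $\tilde S(x)$ is open and, by (PM1), nonempty. Hence $S(x)$ lies in its closure, and (PM2) applies.

2 ⇒ 3. The function $f$ is strictly increasing in $s$. Comparison with points of the axis gives $|f(y,s)-s|\le\|y\|$. Hence each level set is the graph of a function $\theta$ on $Y$. Applying 2 to two points of this graph gives
$$\theta(y')\le\theta(y)-\langle\gamma(y,\theta(y)),y'-y\rangle .$$
Thus $\theta$ is concave and has a continuous selection of supergradients. It is therefore $C^1$ and satisfies (1).

3 ⇒ 1. The graphs are disjoint, hence ordered by their values at $0$. So $\{f<\lambda\}$, $\{f\le\lambda\}$ and $\{f>\lambda\}$ are the strict hypograph, the hypograph and the strict epigraph of $\theta$. Continuity, g-pseudoconvexity and (PM2) follow. □

*Proof of Theorem 2.1, part 1:* Let $\theta$ describe the level set of a solution through $x=(y,s)$. Then $\xi(r):=\theta((1-r)y)$ satisfies
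$$\xi'(r)=\langle\gamma((1-r)y,\xi(r)),y\rangle,\qquad \xi(0)=s,$$
and $f(x)=\xi(1)$. By Osgood's theorem this problem has only one solution. If $\Gamma_i\to\Gamma$ in $\mathcal U_\omega$, the corresponding $\xi_i$ are equi-Lipschitz and each cluster point solves the limit problem. Hence $\xi_i(1)\to\xi(1)$. □

*Proof of Theorem 2.2, necessity:* Let $V_m:=[-1+\frac1m,1-\frac1m]^{n-1}\times[-m,m]$. For continuous $f$, compactness shows that the implication in Lemma 3.1 is equivalent to the following: for every $m$ there is $m'$ such that, for all rational $x,x'\in V_m$,
$$\langle\Gamma(x),x'-x\rangle>1/m\ \Longrightarrow\ f(x')\ge f(x)+1/m'.\tag{2}$$
So the pairs $(\Gamma,f)$ with $f$ a solution form a Borel subset of $\mathcal M_\omega\times C(V)$. For a continuous family in $\mathcal U_\omega$, the map $z\mapsto f_{\Gamma_z}$ has a Borel graph and is therefore Borel [11, 14.12].

Now let $\Gamma\in\mathcal U_\omega$ be computable. Code a continuous function by the rational cuts of its values at rational points. Uniform continuity on each $V_m$, (PM1) and (2) are arithmetical conditions on the code. For rational $q$, the inequality $q<f_\Gamma(\bar x)$ can be expressed with either "for some code of a solution" or "for every code of a solution". It is thus both $\Sigma_1^1$ and $\Pi^1_1$. □

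## 4 A Brief Review of Trees

A *tree* is a possibly empty set $T$ of finite sequences of positive integers, closed under initial segments. Trees carry the topology of pointwise convergence of their indicator functions. A tree is *well-founded* if it has no infinite branch. Put $T^j:=\{\nu:(j,\nu)\in T\}$.

The *value* $\operatorname{val}(T)\in\{0,1\}$ of a well-founded tree is defined recursively. The empty tree has value $0$. For nonempty $T$,
$$\operatorname{val}(T)=1\iff \operatorname{val}(T^j)=0\ \text{ for all }j .$$
Let two players alternately extend a sequence within a nonempty $T$, starting from the empty sequence, and let a player who cannot move lose. The value is $1$ exactly when the second player has a winning strategy. The next lemma is standard.

**Lemma 4.1**

1. *For each Borel $B\subset\mathbf C$ there is a continuous map $z\mapsto T(z)$ into the well-founded trees with $\operatorname{val}(T(z))=\mathbf 1_B(z)$.*
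2. *For each hyperarithmetic $A\subset\mathbb N$ there is a computable sequence of well-founded trees with $\operatorname{val}(T_k)=\mathbf 1_A(k)$.*

*Proof:* 1) Clopen sets are represented using the empty tree and the tree reduced to its root. If $T_j(z)$ represents $B_j$, attaching these trees to a new root represents the complement of $\bigcup_jB_j$. This operation generates complements and countable unions.

2) By the normal form for $\Pi^1_1$ sets [2, Chapter 16], there are computable sequences of nonempty trees $S_k,S_k'$ such that $S_k$ is well-founded exactly when $k\in A$, and $S'_k$ exactly when $k\notin A$. Let $T_k$ consist of the sequences whose entries of odd rank form a member of $S_k$ and whose entries of even rank form a member of $S_k'$. It is well-founded. The player whose tree has an infinite branch wins by following it. □

## 5 The Construction in the Plane

We represent the values $0$ and $1$ by differential equations, called gates. The main step combines countably many gates into one whose value is $1$ exactly when all of theirs are $0$.

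### 5.1 Fields with a Single Flow

A *field* is a continuous function $h:\mathbb R^2\to\mathbb R$ with compact support. A *curve* of $h$ is a solution of $u'(t)=h(t,u(t))$ on an interval. We call $t$ the time and $u(t)$ the height.

A *flow* is a family of curves defined on $\mathbb R$, its *leaves*, whose graphs partition the plane. The *label* of a leaf is its height for $t$ near $-\infty$. At each time, the height of a leaf is an increasing bijection of its label, hence a homeomorphism of $\mathbb R$. For $t$ near $+\infty$ this homeomorphism is the *holonomy*.

Given a countable union $Z$ of closed nonvertical segments, call a curve *free* if $\{t:(t,u(t))\in Z\}$ has measure zero. A field is *tame* on a closed rectangle if it vanishes outside the rectangle and, for some such $Z$ inside it, the free curves defined on $\mathbb R$ form a flow.

Free curves can be joined at a common point. So every free curve of a tame field is a piece of a leaf. Conversely, since $h$ is bounded, the free curves form a flow if, locally, exactly one of them starts from each point in each time direction.

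**Lemma 5.1** *A tame field has exactly one flow.*

*Proof:* Consider any flow and one segment of $Z$. Distinct leaves meet the segment at disjoint sets of times, and only countably many of these sets have positive measure. Hence all but countably many leaves are free. The flow thus agrees with the flow of free curves for a dense set of labels, and by continuity for all labels. □

Lipschitz fields are tame, with $Z=\emptyset$. Placing finitely many tame fields in consecutive time intervals gives a tame field and composes the holonomies. The reversed field $-h(-t,s)$ is tame and has the inverse holonomy.

We write $\|h\|_\omega\le C$ when the following three conditions hold:

- $|h|\le C$;
- $h$ has modulus of continuity $C\omega$;
- every curve of $h$ has a $C$-Lipschitz derivative.

We shall use the following remark several times. If functions with modulus $C\omega$ are never nonzero at the same point, their sum has modulus $2C\omega$. Indeed, at most two terms matter at any pair of points.

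### 5.2 Gates and Their Reductions

Fix $L:=160$. An *$\omega$-gate* is a field $g$, tame on $[0,L]\times[-L,L]$ and with $\|g\|_\omega\le L$, whose holonomy $\varphi$ is of one of two kinds:

- *value 0:* $\varphi$ is the identity;
- *value 1:* $\varphi(s)=s-1$ on $[-1,3]$, and $\varphi(s)=s$ for $|s|\ge4$.

The zero field is a gate of value $0$. In any gate, the leaves with labels in $[-L,L]$ remain in this interval, and the others are constant.

Call a modulus *admissible* if
$$\min\{r,1\}\le\omega(r)\le\min\{\sqrt r,1\},\qquad \int_0^1\frac{dr}{\omega(r)}\le3 .$$
Its square is then $2$-Lipschitz, since concavity gives $(\omega^2)'\le2\omega^2/r\le2$ almost everywhere.

**Lemma 5.2** *If $\omega$ is not Osgood, there is an admissible $\omega^*$ such that*
$$\mu(\ell):=\max\Big\{\ell,\ \sup_{r>0}\frac{\ell\,\omega^*(r/\ell)}{\omega(r)}\Big\}\longrightarrow0\quad\text{as }\ell\to0 .\tag{3}$$

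*Proof:* By dominated convergence, choose $M_k\ge1$ with $\int_0^1dr/(\omega(r)/k+M_kr)\le2^{-k}$. Put
$$\omega^*(r):=\min\Big\{1,\ \sqrt r,\ \inf_k\big(\omega(r)/k+M_kr\big)\Big\}.$$
This is a modulus with the required pointwise bounds, and $\int_0^1dr/\omega^*\le2+\sum_k2^{-k}=3$.

As $\omega$ is concave and not Osgood, $r/\omega(r)\to0$ as $r\to0$. Hence $\omega^*(r)/\omega(r)\to0$. For $\ell\le1$, concavity gives $\ell\omega^*(r/\ell)\le\min\{\omega^*(r),\ell\}$, and (3) follows. □

For an $\omega^*$-gate $g$ and $0<\ell\le w\le1$, define the *reduction*
$$g^{w,\ell}(t,s):=\frac\ell w\,g\Big(\frac tw,\frac s\ell\Big).$$
Its curves are the functions $\ell u(t/w)$, with $u$ a curve of $g$. It is bounded by $L\ell/w$ and has modulus $(L\ell/w)\,\omega^*(r/\ell)$. The derivatives of its curves are $L\ell/w^2$-Lipschitz. Therefore
$$\|g^{w,\ell}\|_\omega\le L\mu(\ell)/w^2 .\tag{4}$$

### 5.3 A Field Blocked by Any One of Countably Many Gates

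Let $\omega,\omega^*$ be admissible and satisfy (3). Let $g_1,g_2,\dots$ be $\omega^*$-gates. We build an upward motion through infinitely many thin layers and place reductions of $g_j$ in the layers of index $j$. A gate of value $1$ will cancel the motion in its layers.

Put $w_j:=2^{-j-3}L^{-2}$. Choose a decreasing sequence $r_j>0$, and then $\ell_j>0$, such that
$$\int_0^{r_j}\frac{dr}{\omega(r)}\le2^{-j-2},\qquad \ell_j\le w_jr_j,\qquad L\mu(\ell_j)\le w_j^2 .\tag{5}$$
Put $c_j:=\ell_j/(Lw_j)$, so that $c_j\le r_j\le2^{-j-2}$. None of these numbers depends on the gates.

Let $s_*:=\sum_j(4L\ell_j+r_j)$. Cut $(0,s_*]$, from the top down, into a closed interval of length $4L\ell_1$, an open interval of length $r_1$, a closed interval of length $4L\ell_2$, and so on. The closed intervals and their mirror images about $0$ are the *layers*. The open intervals and their mirror images are the *gaps*. Let $\Lambda$ be the union of the layers and $\{0\}$.

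Let $c$ be the even continuous function that equals $c_j$ on the layers of index $j$, is affine on each gap, and equals $c_1$ for $|s|\ge s_*$. It is $1$-Lipschitz and vanishes only at $0$. Define
$$a(s):=\max\{c(s),\ \omega(\operatorname{dist}(s,\Lambda))\},\qquad H(s):=\int_0^s\frac{dr}{a(r)} .$$
Then $0\le a\le1$, the function $a$ has modulus $\omega$, and $a^2$ is $2$-Lipschitz. Also $a=c_j$ on the layers of index $j$.

A layer of index $j$ contributes $4L^2w_j=2^{-j-1}$ to the integral, and a gap of index $j$ at most $2^{-j-1}$. Hence $s_*\le H(s_*)\le1$, and $H$ is a homeomorphism of $\mathbb R$. By admissibility there is $\kappa\in[0,3]$ such that
$$H(s)=s+\kappa\operatorname{sign}(s)\qquad\text{for }|s|\ge2 .\tag{6}$$

Write $\chi_{p,q}(r):=\max\{0,\min\{1,r-p,q-r\}\}$. Put $\tau:=30+2\kappa$ and $b:=\chi_{0,\tau+1}$. Thus $\int b=\tau$ and $b=1$ on $[1,30]$.

For each layer, of index $j$ and midpoint $m$, divide $[1,30]$ into *slots* of length $Lw_j$. This is possible because $1/(Lw_j)$ is an integer. To the slot starting at $t'$ attach the *copy*
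$$(t,s)\mapsto g_j^{w_j,\ell_j}\big(t-t',\ s-m-c_j(t-t')\big).$$
It vanishes outside its *cell*, the parallelogram where $t$ is in the slot and $|s-m-c_j(t-t')|\le L\ell_j$. Since $c_jLw_j=\ell_j$, the heights in a cell are interior to its layer. Distinct cells have disjoint interiors. Define
$$h(t,s):=b(t)\,\chi_{-20,20}(s)\,a(s)+\text{the sum of all copies}.\tag{7}$$
On the product of a slot and its layer, the change of variables
$$(t,s)\mapsto\Big(\frac{t-t'}{w_j},\ \frac{s-m-c_j(t-t')}{\ell_j}\Big)\tag{8}$$
turns the equation of $h$ into that of $g_j$.

**Proposition 5.1** *The field $h$ is tame on $[0,37]\times[-20,20]$ and $\|h\|_\omega\le7$. Its holonomy $\varphi$ has the following properties.*

1. *If all $g_j$ have value $0$, then $\varphi(s)=s+30$ on $[-18,-11]$.*
2. *If some $g_j$ has value $1$, then $\varphi(s)<7$ for all $s\le-2$.*

*Proof:* *Step 1: the estimates.* The first term of (7) has modulus $3\omega$. By (4) and (5), each copy is bounded by $1$ and has modulus $2\omega$. Thus $|h|\le2$ and $h$ has modulus $7\omega$.

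Let $u$ be a curve. Over a slot and inside its layer, $u'$ is $1$-Lipschitz by (4) and (5). Outside the cells and off the line $s=0$, we have $|u'|\le a(u)$. As $a^2$ is $2$-Lipschitz, $a\circ u$ is locally $1$-Lipschitz there, and $u'$ is locally $3$-Lipschitz. The cells are locally finite off the line. So the continuous function $u'$ is locally $3$-Lipschitz on $\{u\neq0\}$ and vanishes elsewhere. It is therefore $3$-Lipschitz.

*Step 2: free curves off the line.* Let $\Theta:=[0,\tau+1]$ if only finitely many gates have value $1$, and $\Theta:=[0,1]\cup[30,\tau+1]$ otherwise. Let $Z$ consist of $\Theta\times\{0\}$ and the exceptional sets of the gates, carried into the cells by (8).

Take a point with $s\ne0$ and a time direction. Suppose its height is interior to a layer and the times that follow in this direction lie in a slot. Then (8) and the tameness of $g_j$ give locally exactly one free curve. Otherwise the equation is, for a short time, $u'=b(t)(\chi_{-20,20}\,a)(u)$. Its last factor is positive or Lipschitz near the given height, so again there is exactly one curve, and it is free.

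*Step 3: barriers.* Suppose $g_j$ has value $1$. In a cell of index $j$, the free curve starting at height $m$ ends at height $m-\ell_j+c_jLw_j=m$. These pieces join into a free curve on $[1,30]$ that stays in the layer. Call it a *barrier*. There is one in each of the two layers of index $j$. By Step 2, no free curve crosses a barrier.

*Step 4: free curves on the line.* Call *base curves* the functions $v(t)=H^{-1}(\text{const}+\int_0^tb)$. A base curve that meets the interior of a cell crosses it from left to right with slope $c_j$. If the gate has value $0$, the free curve in the cell with the same left endpoint also has the same right endpoint.

Where $v$ meets only such cells and $|v|\le19$, let $\tilde v$ be obtained by making these replacements. Whenever $v(t)\ne\tilde v(t)$, the two numbers lie in the same layer. Hence $\tilde v$ is continuous and has the same zeros as $v$, at most one of which is in $[0,\tau+1]$. It solves the equation away from that time and, by continuity of $h$, at that time too. So $\tilde v$ is a free curve.

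Consider now a point $(t_0,0)$ and the forward direction; the backward direction is symmetric. There are three cases.

(a) If $t_0\notin[0,\tau+1)$, the field vanishes for the times that follow. The only curve is $0$, and it is free.

(b) Suppose infinitely many gates have value $1$ and $t_0\in[1,30)$. Barriers accumulate at the line from both sides, so a free curve must stay at $0$ until time $30$. The zero curve is free by the choice of $\Theta$.

(c) In the remaining case, a short interval $[t_0,t_0+\varepsilon]$ lies in $\Theta$, and near the line only cells of value $0$ occur during it. The base curve through $(t_0,0)$ therefore yields a free curve.

Let $u$ be any free curve from this point. Since $h\ge0$ in the gaps, $u$ cannot cross a gap downwards. The gaps accumulate at $0$ from both sides, so $u\ge0$, and once $u$ is positive it stays positive. Being free, $u$ is positive on $(t_0,t_0+\varepsilon]$. Choose $t_1$ close to $t_0$ with $u(t_1)$ in a gap, and let $v$ be the base curve through $(t_1,u(t_1))$. By Step 2, $u=\tilde v$ on $(t_0,t_1]$. Hence $v(t_0)=0$, and $u$ is the curve already found.

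Thus $h$ is tame.

*Step 5: the holonomy.* In case 1, the leaf with label $s\in[-18,-11]$ is a modified base curve. By (6), $H(s)+\tau=H(s+30)$, so it ends at $s+30$.

In case 2, a leaf with label at most $-2$ has height at most $-3/2$ at time $1$. It is then below the barrier in a negative layer, so its height at time $30$ is negative. Afterwards it rises by at most $\int_{30}^{\tau+1}b<7$. □

### 5.4 Turning the Blocked Field into a Gate

In case 2 above, the holonomy depends on which gates have value $1$. A commutator removes this dependence.

**Proposition 5.2** *Let $\omega,\omega^*$ be admissible and satisfy (3). There is a map $\mathcal N$ from sequences of $\omega^*$-gates to $\omega$-gates such that $\mathcal N((g_j))$ has value $1$ exactly when all $g_j$ have value $0$. Moreover,*
$$\|\mathcal N((g_j))-\mathcal N((g_j'))\|_\infty\le\sup_j2^{-j}\|g_j-g'_j\|_\infty .\tag{9}$$

*Proof:* Let $h$ and $\varphi$ be as in Proposition 5.1. Let $\rho$ and $\sigma$ be the respective holonomies of the Lipschitz fields
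$$-\chi_{0,2}(t)\,\chi_{12,19}(s)\qquad\text{and}\qquad 8\,\chi_{0,2}(t)\,\chi_{-19,-2}(s).$$
The map $\rho$ is the identity outside $[12,19]$, and $\rho(s)=s-1$ on $[14,18]$. The map $\sigma$ is the identity outside $[-19,-2]$, and $\sigma(-18)=-10$.

Put $\tilde\rho:=\varphi^{-1}\circ\rho\circ\varphi$. Using these two fields, $h$ and their reversals in eight consecutive time intervals, we obtain a tame field with holonomy
$$\psi:=(\sigma^{-1}\circ\tilde\rho^{-1}\circ\sigma)\circ\tilde\rho .$$
The total time is $4\cdot37+4\cdot2\le L$. Each piece is bounded by $8$, has modulus $16\omega$, and has curves with $72$-Lipschitz derivatives. So the whole field satisfies $\|\cdot\|_\omega\le L$.

Suppose some $g_j$ has value $1$. Then $\tilde\rho$ is the identity on $(-\infty,-2]$, while $\sigma$ is the identity on $[-2,\infty)$. They commute, and $\psi$ is the identity.

Suppose all values are $0$. Then $\tilde\rho$ is the identity outside $[-18,-11]$, and $\tilde\rho(s)=s-1$ on $[-16,-12]$. The bracket in $\psi$ is the identity outside $\sigma^{-1}([-18,-11])\subset(-19,-18)$. Hence $\psi(s)=s-1$ on $[-16,-12]$, and $\psi$ is the identity outside $[-19,-11]$.

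Translating the field upwards by $15$ gives the required gate. It depends on $g_j$ only through copies in cells with disjoint interiors, multiplied by $\pm\ell_j/w_j$. Since $\ell_j/w_j\le2^{-j}$, (9) follows. □

### 5.5 From Trees to Fields

**Proposition 5.3** *Let $\omega$ be a modulus that is not Osgood, and let $\eta>0$. There are numbers $\delta_k>0$ and, for each sequence $\mathbf T=(T_k)$ of well-founded trees, a field $h_{\mathbf T}$ such that:*

1. *$h_{\mathbf T}$ vanishes for $t\notin[0,\frac12]$, and $\|h_{\mathbf T}\|_\omega\le\eta$.*
2. *$\mathbf T\mapsto h_{\mathbf T}$ is continuous for the uniform norm.*
3. *$h_{\mathbf T}$ has exactly one flow, and the leaf through $(\frac12,0)$ has label*
$$\lambda(\mathbf T):=\sum_k\delta_k\operatorname{val}(T_k).$$
4. *If $\omega(r)=r^\alpha$, $0<\alpha<1$, one can take $\delta_k=2^{-k}\delta$ with $\delta$ rational, and $h_{\mathbf T}$ is computable whenever $\mathbf T$ is.*

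*Proof:* Apply Lemma 5.2 to $\omega$ to obtain $\omega_0$, and to each $\omega_d$ to obtain $\omega_{d+1}$. Let $\mathcal N_d$ be the map of Proposition 5.2 for the pair $(\omega_d,\omega_{d+1})$. Define by recursion on well-founded trees, for all $d$ at once,
$$g_{d,\emptyset}:=0,\qquad g_{d,T}:=\mathcal N_d\big((g_{d+1,T^j})_j\big)\quad(T\neq\emptyset).$$
By induction, $g_{d,T}$ is an $\omega_d$-gate of value $\operatorname{val}(T)$.

If $T$ and $T'$ contain the same sequences with sum of entries at most $m$, then
$$\|g_{d,T}-g_{d,T'}\|_\infty\le2L\cdot2^{-m}.\tag{10}$$
This is trivial for $m\le0$. It follows from (9) by induction on $m$, since $T^j$ and $T'^j$ agree up to sum $m-j$.

Let $\mu$ refer to the pair $(\omega,\omega_0)$. Choose $\bar w_k>0$ with $L\sum\bar w_k\le\frac12$, and then $\delta_k>0$ with
$$\delta_k\le\bar w_k,\qquad\delta_{k+1}\le\delta_k/2,\qquad L\mu(\delta_k)\le\eta\bar w_k^2/2 .\tag{11}$$
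Put $t_1:=0$, $t_{k+1}:=t_k+L\bar w_k$, $t_\infty:=\lim t_k$ and
$$h_{\mathbf T}(t,s):=\sum_k(g_{0,T_k})^{\bar w_k,\delta_k}(t-t_k,s).$$
Part 1 follows from (4) and (11). Part 2 follows from (10), because $\delta_k/\bar w_k\to0$.

For part 3, take for $Z$ the union of the exceptional sets of the terms. The free curves partition the half-plane $t<t_\infty$. Consider one of them, with label $\lambda$ and heights $s_k$ at the times $t_k$.

If $|s_k|\ge4\delta_k$ for some $k$, all later $s_i$ equal $s_k$. The curve is then constant and nonzero near $t_\infty$. Otherwise $|s_{k+1}|<2\delta_k$ for every $k$. The definition of a gate then gives
$$s_{k+1}=s_k-\delta_k\operatorname{val}(T_k),$$
and $s_k\to0$ forces $\lambda=\lambda(\mathbf T)$. Conversely, the curve with this label has $s_k=\sum_{i\ge k}\delta_i\operatorname{val}(T_i)\in[0,2\delta_k]$, and it tends to $0$ at $t_\infty$.

So exactly one free curve arrives at $(t_\infty,0)$. The same holds at $(t_\infty,s)$ for $s\neq0$, since the field vanishes near that point. Extended by constants, the free curves form a flow, and Lemma 5.1 gives part 3.

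For part 4, take a rational $\beta$ with $\max\{\alpha,\frac12\}\le\beta<1$ and put $M:=1/(1-\beta)$. For every $d$ use the admissible modulus
$$\omega_d(r):=\min\{1,\sqrt r,Mr^\beta\}.$$
For all the pairs involved, and for $\ell,r\le1$,
$$\mu(\ell)\le M\ell^{1-\beta},\qquad\int_0^r\frac{dr'}{\omega_d(r')}\le2\sqrt r+r^{1-\beta}.$$
Take for $\bar w_k$ a rational geometric sequence with ratio in $(2^{-(1-\beta)/2},1)$. Then (11) holds for $\delta_k=2^{-k}\delta$ if $\delta$ is a small rational.

The same bounds let us satisfy (5) with computable rational sequences independent of $d$. The layers and the function $a$ are then computable. So is $\kappa$, because the layers and gaps of index greater than $j$ contribute at most $2^{-j}$ to $H(s_*)$. Hence $g_{0,T}$ is computable uniformly in finite trees $T$. By (10), truncation extends this to computable well-founded trees. The series defining $h_{\mathbf T}$ converges at a geometric rate, which completes the proof. □

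In short: *the field depends continuously on the trees, whereas its only flow determines the winners of the corresponding games.*

## 6 Proof of the Lower Bounds

Let $\omega$ be a modulus that is not Osgood. Fix a rational $\varepsilon$ with $0<\varepsilon\le\min\{1,\omega(2n)\}/(4n)$, and apply Proposition 5.3 with $\eta=\varepsilon/2$. With $e_1$ the first basis vector of $\mathbb R^{n-1}$, define $\Gamma_{\mathbf T}=(\gamma_{\mathbf T},1)$ and $\bar x$ by
$$\gamma_{\mathbf T}(y,s):=\varepsilon y-h_{\mathbf T}\Big(y_1,\ s+\frac\varepsilon2\|y\|^2\Big)e_1,\qquad \bar x:=\Big(\frac{e_1}2,-\frac\varepsilon8\Big).$$

**Proposition 6.1** *The map $\mathbf T\mapsto\Gamma_{\mathbf T}$ is continuous, takes its values in $\mathcal U_\omega$, and satisfies $f_{\Gamma_{\mathbf T}}(\bar x)=\lambda(\mathbf T)$.*

*Proof:* Continuity and the bound $\|\gamma_{\mathbf T}\|\le1$ are clear. By concavity of $\omega$, the term $\varepsilon y$ has modulus $\omega/2$ on $V$. The argument of $h_{\mathbf T}$ is a $2$-Lipschitz function of $x$, so the second term has modulus $2\eta\omega\le\omega/2$. Thus $\Gamma_{\mathbf T}\in\mathcal M_\omega$.

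A function $\theta$ satisfies (1) if and only if $v(y):=\theta(y)+\varepsilon\|y\|^2/2$ satisfies $\nabla v=h_{\mathbf T}(y_1,v)e_1$. This means that
$$\theta(y)=u(y_1)-\frac\varepsilon2\|y\|^2$$
for a curve $u$ of $h_{\mathbf T}$. Every such $\theta$ is strictly concave, because $u'$ is $\varepsilon/2$-Lipschitz.

By Lemma 3.1, solutions for $\Gamma_{\mathbf T}$ correspond one to one to flows of $h_{\mathbf T}$. The solution takes the value $\theta(0)=u(0)$ on the graph of $\theta$, and this is the label of $u$. The graph contains $\bar x$ exactly when $u(\frac12)=0$. □

*Proof of Theorem 2.1, part 2:* Put $\delta:=\delta_1$. Given $B$, take $T_1=T(z)$ from Lemma 4.1 and $T_k=\emptyset$ for $k\ge2$. Proposition 6.1 gives the required family.

Suppose that a Borel function $\Phi$ has error less than $\delta/2$ at every point of $\mathcal U_\omega$. The set $\{\Phi>\delta/2\}$ belongs to the Borel class $\mathbf\Sigma^0_\xi$ for some countable ordinal $\xi$. Every Borel $B\subset\mathbf C$ is the inverse image of this set under a continuous map $z\mapsto\Gamma_z$, so it belongs to the same class. This is impossible, since the Borel hierarchy of $\mathbf C$ does not collapse [11, 22.4]. □

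*Proof of Theorem 2.2, sufficiency:* Use part 4 of Proposition 5.3. By binary expansion, a Borel function from $\mathbf C$ to $[0,\delta]$ equals $\delta\sum_k2^{-k}\mathbf 1_{B_k}$ with each $B_k$ Borel. A hyperarithmetic number in $[0,\delta]$ equals $\delta\sum_k2^{-k}\mathbf 1_A(k)$ with $A$ hyperarithmetic. In each case apply Lemma 4.1 and Proposition 6.1. □

## 7 The Revealed Preference Problem

A *demand* is a continuous map $D(p,b)\in\mathbb R^n_{++}$ of prices $p\in\mathbb R^n_{++}$ and budget $b>0$, with $\langle p,D(p,b)\rangle=b$. Demands carry the topology of locally uniform convergence. A total preorder on $\mathbb R^n_{++}$ *generates* $D$ if $D(p,b)$ is strictly preferred to every other $x$ with $\langle p,x\rangle\le b$. It is *continuous* if its upper and lower contour sets are closed.

Mas-Colell showed that Lipschitzian preferences are identified by their demand [3], and he studied their approximation from finite data [12]. Kübler, Malhotra and Polemarchakis [13] consider continuous, monotone, strictly convex and Lipschitzian preferences. They show that every strict ranking is revealed after finitely many terms of a dense sequence of observations. Identification is necessary for such conclusions. We show that identification among continuous preferences is not sufficient.

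**Theorem 7.1** *Let $n\ge2$ and $0<\alpha<1$. Let $\mathcal D$ be the set of locally $\alpha$-Hölder demands generated by exactly one continuous total preorder, this preorder being strictly increasing and strictly convex. There are bundles $x',x''$ and $\delta>0$ such that:*

1. *No Borel set of demands contains all members of $\mathcal D$ for which $x'\succ x''$ and none for which $x''\succ x'$.*
2. *For every hyperarithmetic $\lambda\in[0,\delta]$, some computable member of $\mathcal D$ has $x'\sim n^{-1}\exp(\lambda)\,(1,\dots,1)$.*

*Proof:* Let $h=h_{\mathbf T}$ be given by part 4 of Proposition 5.3 with $\eta=1/(4n^2)$. Put
$$G(p):=(p_1\cdots p_n)^{1/n},\qquad t(p):=\log(p_1/p_2),\qquad d:=(1,-1,0,\dots,0),$$
$$D_i(p,b):=\frac b{p_i}\Big[\frac1n+d_i\,h\Big(t(p),\log\frac b{G(p)}\Big)\Big].$$
This demand is locally $\alpha$-Hölder, depends continuously on $\mathbf T$, and is computable when $\mathbf T$ is. Following Hurwicz and Uzawa [14], we work with expenditure functions.

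*Existence.* For the leaf $u$ with label $\lambda$, let $E_\lambda(p):=G(p)\exp u(t(p))$. It is homogeneous of degree one, and $\nabla E_\lambda(p)=D(p,E_\lambda(p))$.

Along a line of direction $v$, put $\zeta_i:=v_i/p_i$ and $\pi_i:=1/n+d_iu'(t(p))$. Then $\pi_i\ge1/(2n)$ and $\sum\pi_i=1$. The derivative $E_\lambda'=E_\lambda\sum\pi_i\zeta_i$ is locally Lipschitz, and almost everywhere
$$\frac{E_\lambda''}{E_\lambda}\le-\sum_{i<j}\pi_i\pi_j(\zeta_i-\zeta_j)^2+\eta(\zeta_1-\zeta_2)^2\le0 .$$
So $E_\lambda$ is concave.

Let $W(p,b)$ be the unique $\lambda$ with $E_\lambda(p)=b$. It is continuous and differs from $\log(b/G(p))$ by a bounded amount. Define
$$U(x):=\min\{W(p,\langle p,x\rangle):G(p)=1\}.$$
The minimised function is coercive in $p$, locally uniformly in $x$. Hence the minimum exists and $U$ is continuous.

We have $U(x)\ge\lambda$ exactly when $\langle q,x\rangle\ge E_\lambda(q)$ for all $q$. If in addition equality holds at $p$, differentiation gives $x=D(p,E_\lambda(p))$. Applied at a minimising $p$, this shows that $D$ is onto $\mathbb R^n_{++}$.

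Concavity and homogeneity give $U(D(p,b))=W(p,b)$. If $\langle p,x\rangle\le b$ and $U(x)\ge W(p,b)$, the preceding observation gives $x=D(p,b)$. So $U$ generates $D$.

Since $D$ is onto, any preorder generating it is strictly increasing and strictly convex. Indeed, a budget at which $x$ is chosen contains all smaller bundles, and at least one endpoint of each segment through $x$.

*Uniqueness.* Any continuous total preorder generating $D$ has a continuous utility $\tilde U$ [15]. The function $b\mapsto\tilde U(D(p,b))$ is continuous and strictly increasing. It takes every value of $\tilde U$, since all coordinates of $D(p,b)$ tend to $0$ or to $\infty$ with $b$.

Fix such a value, and let $\tilde E(p)$ be the budget at which it is taken. Then
$$\tilde E(q)\le\langle q,D(p,\tilde E(p))\rangle\qquad\forall p,q,$$
for otherwise $D(q,\tilde E(q))$ would be strictly preferred to $D(p,\tilde E(p))$. Equality holds at $q=p$. As in Lemma 3.1, $\tilde E$ is concave and $C^1$, with $\nabla\tilde E(p)=D(p,\tilde E(p))$.

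In the variables $\log p_i$, the gradient of $\log(\tilde E/G)$ is therefore $h\,d$. Hence $\log(\tilde E/G)=u(t(p))$ for a curve $u$ of $h$. As the utility value varies, these curves form a flow, which must be the only flow of $h$. Since $D$ is onto, $\tilde U$ is a strictly increasing function of $U$. Thus $D\in\mathcal D$.

*The two bundles.* Take $p$ with $G(p)=1$ and $t(p)=1$, and put $x':=D(p,1)$. This bundle does not depend on $\mathbf T$, and $U(x')=\lambda(\mathbf T)$. Using the prices $(1,\dots,1)$, we find $U(n^{-1}\exp(\lambda)(1,\dots,1))=\lambda$ for every $\lambda$. Put $x'':=n^{-1}\exp(\delta_1/2)(1,\dots,1)$. Both assertions now follow as in Section 6. □

In particular, no sequence of Borel rules, each using finitely many observations of the demand, converges to the correct ranking of $x'$ and $x''$ for all members of $\mathcal D$ that rank them strictly.

## 8 Conclusion

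Among concave moduli of continuity, Osgood's condition marks exactly how far the constructions of [1] can be extended to all data with a unique continuous solution. Under it, the solution is obtained from a differential equation and depends continuously on the normals. Without it, no Borel construction works for all such data. For Hölder normals, the value of the solution at a single point attains the upper bounds that uniqueness itself imposes: Borel dependence on parameters, and hyperarithmetic values for computable data. For the revealed preference problem, identifying a continuous preference and recovering it from observations are therefore different questions.
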